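# A Short Proof of Local Convergence for Multi-Step Jarratt-like Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Argyros, Argyros, Ceballos and González gave a convergence ball for a multi-step Jarratt-like scheme near a simple solution in a Banach space, under majorant conditions on the first derivative. We give a shorter proof with the same hypotheses and the same radius. The choice of radius forces the derivative to vary little on the ball, and one algebraic identity then controls every substep from the third on. The argument also gives an explicit contraction factor and a second convergence ball that does not depend on the number of substeps.

**Keywords:** Jarratt-like scheme; frozen derivative; Banach space; local convergence

**MSC:** 65J15; 65H10; 49M15

## 1. Introduction

Let $X,Y$ be Banach spaces, $\Omega\subset X$ an open set, and $H:\Omega\to Y$ a Fréchet differentiable operator. A solution $\gamma$ of
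$$H(x)=0 \tag{1}$$
can be approximated by the scheme of Ahmad, Tohidi, Ullah and Carrasco [1]. For a fixed $m\ge3$, it passes from $x_n$ to $x_{n+1}=y_m$ through
$$
\begin{cases}
z_1=H'(x_n)^{-1}H(x_n),\qquad y_1=x_n-z_1,\\
z_2=H'(x_n)^{-1}H(y_1),\qquad y_2=y_1-3z_2,\\
z_3=H'(x_n)^{-1}H'(y_2)z_2,\qquad z_4=H'(x_n)^{-1}H'(y_2)z_3,\\
y_3=y_1-\frac74z_2+\frac12z_3+\frac14z_4,\\
z_{2k+3}=H'(x_n)^{-1}H(y_{k+2}),\qquad z_{2k+4}=H'(x_n)^{-1}H'(y_2)z_{2k+3},\\
y_{k+3}=y_{k+2}-2z_{2k+3}+z_{2k+4}\qquad(k=1,\dots,m-3).
\end{cases}\tag{2}
$$

For sufficiently smooth finite systems, the order of (2) is $3m-4$ [1]. Argyros et al. [2, Theorem 1] obtained a convergence ball in Banach spaces from conditions on $H'$ alone. Results of this kind for other multi-step families appear in [3,4]. For the theorem of [2] itself, we know of no proof other than the original one.

That proof bounds each $\|y_i-\gamma\|$ by its own majorant $h_i$, built by composition from the earlier majorants. We use these functions only at the start, to show that a single number $\delta$ is small. This number bounds the oscillation of $H'(x_n)^{-1}H'$ on the whole ball. As a result:

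- the recursive comparison of the substeps with their majorants disappears, and $h_5,\dots,h_m$ are never used;
- neither the inverse of $H'(y_1)$ nor a difference of inverses is needed;
- one identity treats $y_3,\dots,y_m$ together.

The tools are classical. The estimate of the Newton substep is the usual one, as in [2,5]. Bounding the oscillation of the derivative is the standard approach to the chord method [6]. The averaging in Step 2 below is a familiar device for moduli of continuity. Identity (10) expresses the fact, underlying Schulz's iteration [7], that $2I-K$ approximates $K^{-1}$ when $K$ is near $I$. Our contribution is the observation that the radius of [2] already supplies all the smallness these tools require.

Section 2 contains the theorem and its proof, Section 3 gives examples, and Section 4 concludes.

## 2. Analysis

We first recall the setting of [2]. Open and closed balls are written $B(\gamma,r)$ and $B[\gamma,r]$.

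**(a)** The function $\psi_0:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\psi_0(s)=1$ has a least positive solution $\rho_0$.

**(b)** The functions $\psi,\psi_1:[0,\rho_0)\to[0,\infty)$ are continuous and nondecreasing. With the abbreviations
$$a(s)=\frac1{1-\psi_0(s)},\qquad \Psi(s)=\int_0^1\psi_1(\zeta s)\,d\zeta,\qquad r_i=h_i(s)s,$$
put
$$
\begin{aligned}
h_1(s)&=a(s)\int_0^1\psi((1-\zeta)s)\,d\zeta,\\
h_2(s)&=\Big[h_1(r_1)+\big(\psi_0(r_1)+\psi_0(s)\big)a(s)a(r_1)\Psi(r_1)+2a(s)\Psi(r_1)\Big]h_1(s),\\
h_3(s)&=\Big[1+\tfrac74a(s)\Psi(r_1)+\tfrac12a(s)^2\psi_1(r_1)\,\theta+\tfrac14a(s)^3\psi_1(r_1)\psi_1(r_2)^2\Big]h_1(s),\\
h_{k+3}(s)&=\Big[1+2a(s)\Psi(r_{k+2})+a(s)^2\psi_1(r_2)\Psi(r_{k+2})\Big]h_\ell(s)\qquad(k=1,\dots,m-3).
\end{aligned}
$$
Each equation $h_i(s)=1$ is assumed to have a least solution $\rho_i$ in $(0,\rho_0)$, and
$$\rho=\min\{\rho_1,\dots,\rho_m\}.$$

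The definitions printed in [2] have $\theta=r_2$ and $\ell=k+1$, whereas its estimates (12) and (13) call for $\theta=\psi_1(r_2)$ and $\ell=k+2$. Our proof covers either choice of each.

The $h_i$ are built from nonnegative nondecreasing functions, so they are nondecreasing on their intervals of definition. Hence
$$\psi_0(s)<1\quad\text{and}\quad h_i(s)<1\qquad(0<s<\rho,\ 1\le i\le m).\tag{3}$$

The conditions (C) on the operator are:

**(C₁)** $\gamma\in\Omega$ is a simple solution of (1), that is, $H(\gamma)=0$ and $H'(\gamma)$ has a bounded inverse.

**(C₂)** $\|H'(\gamma)^{-1}(H'(u)-H'(\gamma))\|\le\psi_0(\|u-\gamma\|)$ for $u\in\Omega$.

**(C₃)** For $u,v\in\Omega\cap B(\gamma,\rho_0)$ with $\|u-v\|<\rho_0$,
$$\|H'(\gamma)^{-1}(H'(u)-H'(v))\|\le\psi(\|u-v\|),\qquad \|H'(\gamma)^{-1}H'(v)\|\le\psi_1(\|v-\gamma\|).$$

**(C₄)** $B[\gamma,\rho]\subset\Omega$.

We use two textbook facts [8].

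- *Banach's lemma.* If $A$ is a bounded linear operator on $X$ with $\|I-A\|\le r<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-r)$.
- *The mean value inequality.* If $f:[0,1]\to X$ is differentiable and $\|f'\|\le\varphi$ with $\varphi$ continuous, then $\|f(1)-f(0)\|\le\int_0^1\varphi$.

**Theorem 1.** *Assume (a), (b) and (C). Let $x_0\in B(\gamma,\rho)\setminus\{\gamma\}$ and $t=\|x_0-\gamma\|$. Then scheme (2) is well defined, and its iterates remain in $B[\gamma,t]\subset B(\gamma,\rho)$ and converge to $\gamma$. Moreover,*
$$\|x_{n+1}-\gamma\|\le\left(\tfrac34\right)^{m-2}h_3(t)\,\|x_n-\gamma\|\qquad(n\ge0).\tag{4}$$

**Proof.** Translate so that $\gamma=0$, and set
$$D=B[0,t],\quad a=a(t),\quad q=h_1(t),\quad g=a\Psi(qt),\quad \delta=\min\{2(a-1),\,4q\}.$$

*Step 1: $\delta$ is small.* Taking $v=0$ in (C₃) gives $\psi_1(0)\ge1$. Thus $\psi_1\ge\Psi\ge1$ and $g\ge a\ge1$. The last term in the bracket defining $h_3(t)$ is at least $g/4$, so (3) gives
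$$1>h_3(t)\ge c:=(1+2g)q\ge\tfrac14(3+\delta)\delta.$$
If $m\ge4$, we also have $1>h_4(t)\ge4\min\{h_2(t),h_3(t)\}\ge8q\ge2\delta$. Therefore
$$c<1,\qquad \delta\le1,\qquad\text{and}\quad\delta\le\tfrac12\ \text{ if }m\ge4.\tag{5}$$

*Step 2: $\delta$ bounds the oscillation.* Let $x\in D$ be the current iterate. By (C₂) and Banach's lemma, $H'(x)$ is invertible and $\|H'(x)^{-1}H'(0)\|\le a$. Put $G=H'(x)^{-1}H$, so that $G(0)=0$ and $G'(x)=I$.

For $u\in D$, condition (C₂) gives $\|G'(u)-G'(0)\|\le a\psi_0(t)=a-1$. Passing through the point $\zeta u$ and using (C₃) gives instead
$$\|G'(u)-G'(0)\|\le a\psi((1-\zeta)t)+a\psi(\zeta t)\qquad(0\le\zeta\le1),$$
and the right side has mean value $2q$. So $\|G'(u)-G'(0)\|\le\delta/2$. Consequently, for all $u,v,y\in D$,
$$\|G'(u)-G'(v)\|\le\delta,\qquad \|G(y)-G'(u)y\|\le\delta\|y\|.\tag{6}$$
The second bound follows from the first by the mean value inequality for $\zeta\mapsto G(\zeta y)-\zeta G'(u)y$.

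*Step 3: the substeps.* We have $y_1=x-G(x)$. Condition (C₃) and the mean value inequality, applied to $\zeta\mapsto G(\zeta x)-\zeta G'(x)x$ and then to $\zeta\mapsto G(\zeta y_1)$, give
$$\|y_1\|\le q\|x\|,\qquad\|G(y_1)\|\le g\|y_1\|.\tag{7}$$
Since $y_2=(y_1-G(y_1))-2G(y_1)$, it follows from (5)–(7) that
$$\|y_2\|\le(\delta+2g)q\|x\|\le c\|x\|.\tag{8}$$
In particular $y_2\in D$. Put $K=G'(y_2)$ and $S(y)=y-2G(y)+KG(y)$. The rest of (2) reads
$$y_3=S(y_1)+\tfrac14(I-K)^2G(y_1),\qquad y_{k+3}=S(y_{k+2}).\tag{9}$$
Expanding the right side shows that
$$S(y)=(I-K)\big(y-G(y)\big)+\big(Ky-G(y)\big).\tag{10}$$
By (6), $\|I-K\|\le\delta$ and $\|S(y)\|\le(\delta^2+\delta)\|y\|$ on $D$. As $\delta\le1\le g$,
$$\|y_3\|\le\left(2+\tfrac g4\right)q\|x\|\le\tfrac34c\|x\|.$$
If $m\ge4$, then $\delta^2+\delta\le\frac34$, so each further substep stays in $D$ and multiplies the norm by at most $\frac34$. Hence $\|y_m\|\le(\frac34)^{m-2}c\|x\|$ for every $x\in D$. Since $c\le h_3(t)<1$, induction on $n$ completes the proof. $\square$

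**Remark 1.** The statement in [2] places the iterates in the punctured ball. For $n\ge1$ the centre must be allowed, since $H(s)=s$ gives $x_1=\gamma$. By (4), the iterates stay in the punctured ball unless they reach $\gamma$, and then they remain at $\gamma$.

**Remark 2.** With $\theta=\psi_1(r_2)$ and $\ell=k+2$, the substep estimates of [2] yield the contraction factor $h_m(t)\ge h_3(t)$, which (4) improves. The proof in [2] also asserts the factor $h_1(t)\cdots h_m(t)$. That assertion is not part of the theorem, and Example 2 shows that it can fail.

If $\psi(s)>0$ for $s>0$, then $\rho\to0$ as $m\to\infty$, because $h_{k+3}\ge4h_\ell$. The same proof gives a ball that does not shrink with $m$ and does not involve $\psi_1$.

**Proposition 1.** *Let $\psi_0,\psi$ be functions as in (a), (b), satisfying (C₁), (C₂) and the first inequality of (C₃). Suppose that $0<t<\rho_0$, $B[\gamma,t]\subset\Omega$ and $h_1(t)\le\frac18$. Then, for every $m\ge3$ and $x_0\in B[\gamma,t]$, scheme (2) is well defined and*
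$$\|x_{n+1}-\gamma\|\le\tfrac12\left(\tfrac34\right)^{m-2}\|x_n-\gamma\|\qquad(n\ge0).$$

**Proof.** Define $D,a,q,\delta$ as before, but take $g=\frac32$. Then $\delta\le\frac12$ and $c=(1+2g)q\le\frac12$, so (5) holds. Steps 2 and 3 used $\psi_1$ only for the bound $\|G(y_1)\|\le g\|y_1\|$, which now follows from (6) with $u=x$. $\square$

## 3. Applications

**Example 1.** If $\psi_0(s)=L_0s$ and $\psi(s)=Ls$ with $L_0,L>0$, then $h_1(t)=\frac18$ at
$$t=\frac1{L_0+4L}.$$
Provided $B[\gamma,t]\subset\Omega$, Proposition 1 gives convergence on this ball for all $m\ge3$. For $H(s)=\sin s$ and $\gamma=0$, we may take $L_0=L=1$. Scheme (2) therefore converges whenever $|x_0|\le\frac15$, whatever the number of substeps.

**Example 2.** Let $H(s)=s+|s|^{3/2}$ on $\mathbb R$, with $\gamma=0$ and $m=3$. Although $H''(0)$ does not exist, Theorem 1 applies with
$$\psi_0(s)=\psi(s)=3\sqrt s,\qquad\psi_1(s)=1+3\sqrt s.$$
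Let $x_0=t\downarrow0$. Then $y_1\sim\frac12t^{3/2}$ and $y_2\sim-2y_1$, so
$$Ky_1-G(y_1)=-\frac{\frac32\sqrt{|y_2|}+\sqrt{y_1}}{H'(t)}\,y_1$$
has exact order $t^{9/4}$. By (9) and (10), the remaining terms of $x_1=y_3$ are $O(\delta^2y_1)=O(t^{5/2})$. Thus $|x_1|$ has exact order $t^{9/4}$. For small $t$, it exceeds $h_1(t)h_2(t)h_3(t)\,t=O(t^{5/2})$, as claimed in Remark 2.

## 4. Conclusions

Under the hypotheses of [2], convergence of (2) on the full ball $B(\gamma,\rho)$ follows from the Newton estimate, the oscillation bound (6) and identity (10). The nested majorants serve only to supply the inequalities (5). When $h_1(t)\le\frac18$, the majorants after $h_1$ can be dropped altogether, and one ball serves for every $m$.
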